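\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
Pola, Girard and Tabuada showed that incrementally stable control systems are approximately bisimilar to symbolic models whose labels are input signals. For a system that is contracting at the sampling time and leaves a cube of $\R^n$ invariant, their construction selects $O(\eps^{-n})$ signals at each of $O(\eps^{-n})$ states, where $\eps$ is the precision. We study how far the resulting alphabet of $O(\eps^{-2n})$ signals can be reduced by sharing signals among states. When all measurable inputs are allowed, the exponent $2n$ is optimal up to an absolute additive constant: for every $n\geq4$ we construct a $C^\infty$, incrementally input--to--state stable system with one additive input for which, at every sampling time and all small $\eps$, every such model needs more than $\eps^{-(2n-4)}$ signals. For $C^\infty$ digital systems whose input space is a hyperrectangle we determine the worst--case exponent exactly. It equals $\max\{n,3n/2-1\}$, where the upper bound holds for any number of inputs and is attained with $2n-1$ inputs. If the input space may be any compact set, the exponent can exceed $2n-1$.
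\end{abstract}

\title[Input alphabets of symbolic models]{Input alphabets of approximately bisimilar symbolic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite machine on which controllers can be computed. It has two finite ingredients, a set of states and an alphabet of input signals. The alphabet is the part that reaches the plant: it is the library of commands that the actuator must be able to execute, and the logarithm of its size is the length of a command.

Pola, Girard and Tabuada \cite{PGT} proved that incrementally stable nonlinear systems have symbolic models that are approximately bisimilar to them in the sense of \cite{GP}. They obtain the alphabet in two ways. For general inputs \cite[Theorem 4.1]{PGT}, they choose at each grid point $q$ a set $L_2(q)$ of signals whose endpoints approximate the set reachable from $q$, and take the union of these sets. On a bounded subset of $\R^n$, under exponential contraction, this gives $O(\eps^{-2n})$ signals for precision $\eps$. For digital systems with $m$ inputs \cite[Theorem 5.1]{PGT}, they quantize the input space, which gives order $\eps^{-m}$ signals when the input gain is linear. By contrast, the set reachable from any one state can be approximated with $O(\eps^{-n})$ signals, and for a linear system the same signals work at every state. This raises the question of how much sharing is possible for nonlinear systems.

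Four lines of research bear on this question:
\begin{itemize}
\item[(i)] \textbf{Symbolic models}: the construction of \cite{PGT} was extended in \cite{PT,GPT,BPD}, and the size of abstractions is studied in \cite{WRR,DG};
\item[(ii)] \textbf{Quantized control}: finite libraries of open--loop signals are studied in \cite{BMP,BS,CK};
\item[(iii)] \textbf{Incidence geometry}: families of lines, each having a point far from all the other lines, are studied in \cite{CPZ,HPVZ,Poh};
\item[(iv)] \textbf{Tame geometry}: smooth maps are analyzed through parametrizations of semialgebraic sets in \cite{Yom,Gro,BN}.
\end{itemize}
These works, and the ideas we take from them, are discussed in the last section.

All our results concern systems that leave a cube invariant and are contracting at the sampling time, and models whose labels are signals that realize their transitions within $\eps$. The states of the model are not restricted. \emph{We show that for every $n\geq4$ there is a $C^\infty$ system with one additive, measurable input whose models need more than $\eps^{-(2n-4)}$ signals for all small $\eps$. For $C^\infty$ digital systems with a hyperrectangle as input space, we show that $\eps^{-\max\{n,3n/2-1\}-o(1)}$ signals always suffice, whatever the number of inputs, and that this exponent is attained.} Thus the first bound of \cite{PGT} is nearly optimal even for smooth single--input systems, while for smooth digital systems with many inputs both bounds can be improved by a power of $\eps$.

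\section{Control systems and contraction}

\subsection{Notations}
We write $\|\cdot\|$ for the infinity norm and the matrix norm it induces, $|\cdot|_2$ for the Euclidean norm, and $\mathcal B_h(x)$ for the closed ball of radius $h$ around $x$ in the infinity norm. The standard basis vectors are $e_1,e_2,\dots$, and $X=[-1,1]^n$. For an affine map $\varphi(x)=Ax+v$ we set $|\varphi|=\|A\|+\|v\|$. An $h$--net of a set is a subset that comes within $h$ of each of its points. The letters $c,C$ denote positive constants that do not depend on $\eps$ and may change from line to line. The symbol $o(1)$ refers to $\eps\to0$ with the system and the sampling time fixed.

\subsection{Control systems}
As in \cite{PGT}, a control system $\Sigma=(\R^n,U,\mathcal U,f)$ consists of an input space $U\subseteq\R^m$, a set $\mathcal U$ of measurable, locally essentially bounded signals with values in $U$, and a continuous map $f:\R^n\times U\to\R^n$ that is locally Lipschitz in $x$, uniformly in $u$. We consider only forward complete systems. The solution of $\dot x=f(x,l(t))$ from $x$ under $l\in\mathcal U$ is $\mathbf x(t,x,l)$. Given a sampling time $\tau>0$ we put
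\[
F_l(x)=\mathbf x(\tau,x,l).
\]

\subsection{Contraction}
\begin{definition}
The system $\Sigma$ is \emph{contracting at $\tau$} if $X$ is forward invariant and there is $\lambda<1$ such that $\|F_l(x)-F_l(y)\|\leq\lambda\|x-y\|$ for all $x,y\in\R^n$ and $l\in\mathcal U$.
\end{definition}

All the systems that we construct have the form
\begin{equation}\label{form}
\dot x=-x+g(x,u),
\end{equation}
where $\|g(x,u)-g(y,v)\|\leq\frac12\|x-y\|+C\|u-v\|$, and $\|g\|\leq1$ on $\partial X\times U$. The second condition makes $X$ forward invariant. The first gives
\[
\|\mathbf x(t,x,l)-\mathbf x(t,y,l')\|\leq e^{-t/2}\|x-y\|+2C\|l-l'\|_\infty .
\]
Such systems are therefore contracting at every $\tau>0$. They are also incrementally input--to--state stable ($\delta$--ISS) \cite{Ang}, which is the stronger of the two stability assumptions in \cite{PGT}.

\section{Approximate bisimulation and input alphabets}

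Bisimulation as defined in \cite{PGT} does not compare labels. The labels of the models built there are meaningful because each is a signal that realizes the transitions carrying it. We include this property in the definition.

\begin{definition}\label{model}
An \emph{$\eps$--model} of $\Sigma$ at sampling time $\tau$ consists of a set $Q$, an alphabet $L\subseteq\mathcal U$, a set of transitions $q\xrightarrow{l}p$ with $q,p\in Q$ and $l\in L$, and a map $H:Q\to\R^n$, subject to two requirements. First,
\begin{equation}\label{realize}
q\xrightarrow{l}p\quad\text{implies}\quad\|F_l(H(q))-H(p)\|\leq\eps .
\end{equation}
Second, there is a relation $R\subseteq X\times Q$, projecting onto $X$ and onto $Q$, such that for all $(x,q)\in R$:
\begin{itemize}
\item[(i)] $\|x-H(q)\|\leq\eps$;
\item[(ii)] for each $l\in\mathcal U$ there is a transition $q\xrightarrow{l'}p$ with $(F_l(x),p)\in R$;
\item[(iii)] for each transition $q\xrightarrow{l'}p$ there is $l\in\mathcal U$ with $(F_l(x),p)\in R$.
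\end{itemize}
We denote by $\Lambda(\eps)$ the least cardinality of the alphabet of an $\eps$--model.
\end{definition}

The second requirement is $\eps$--bisimilarity with the sampled system on $X$. We now eliminate the states from the problem.

\begin{definition}
A set $L\subseteq\mathcal U$ is \emph{$\eps$--spanning} if for all $x\in X$ and $l\in\mathcal U$ there is $l'\in L$ with $\|F_l(x)-F_{l'}(x)\|\leq\eps$. The least cardinality of such a set is $S(\eps)$.
\end{definition}

Note that $l'$ may depend on $x$, and that $S$ is nonincreasing.

\begin{proposition}\label{reduce}
If $\Sigma$ is contracting at $\tau$, then for $0<\eps\leq1$
\[
S(3\eps)\leq\Lambda(\eps)\leq S\big((1-\lambda)\eps/2\big)\leq C\eps^{-2n}.
\]
\end{proposition}

\begin{proof}
Take an $\eps$--model, $x\in X$ and $l\in\mathcal U$. Choose $q$ with $(x,q)\in R$, and $q\xrightarrow{l'}p$ as in (ii). Then
\[
\|F_l(x)-F_{l'}(x)\|\leq\|F_l(x)-H(p)\|+\|H(p)-F_{l'}(H(q))\|+\lambda\|H(q)-x\|\leq3\eps,
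\]
so the alphabet is $3\eps$--spanning.

The second inequality is the argument of \cite{PGT}. Let $\mu=(1-\lambda)\eps/2$, let $L$ be $\mu$--spanning, let $Q$ be a finite $\mu$--net of $X$, and let $H$ be the inclusion. Put $q\xrightarrow{l}p$ if $\|F_l(q)-p\|\leq\mu$, and $(x,q)\in R$ if $\|x-q\|\leq\eps$. For (ii), choose $l'\in L$ with $\|F_l(q)-F_{l'}(q)\|\leq\mu$ and any transition $q\xrightarrow{l'}p$. Then $\|F_l(x)-p\|\leq\lambda\eps+2\mu=\eps$. For (iii), take $l=l'$.

Finally, divide $X\times X$ into $O(\mu^{-2n})$ cubes of side at most $\mu/2$. For each cube that meets the graph of some $F_l$, select one such $l$. The selected signals are $\mu$--spanning.
\end{proof}

For a linear system, $F_l(x)-F_{l'}(x)$ does not depend on $x$, and so $S(\eps)\leq C\eps^{-n}$. This order is attained by $\dot x=-x+u$ with $U=X$ and constant inputs. At the other extreme, the exponent $2n$ is easy to attain if $f$ may have corners and $\mathcal U$ may be chosen by hand.

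\begin{example}\label{corner}
Fix $\tau$ and consider the system of the form (\ref{form})
\[
\dot x=-x+v+\tfrac12\max\{0,\rho-\|x-w\|\}\,e_1,
\]
with inputs $\|v\|\leq1/2$, $w\in X$ and $\rho\in[0,1]$. For each large integer $k$ let $\rho=2^{-k}$. For each $z\in X\cap e^{2\tau}\rho\Z^n$ and each $v\in\mathcal B_{k^{-3}}(e_1/k)\cap\rho\Z^n$, put in $\mathcal U$ the signal $l=(v,w(\cdot),\rho)$, where $\dot w=-w+v+\rho e_1/2$ and $w(0)=z$.

Under $l$, the trajectory from $z$ is $w$. A trajectory from another point of $e^{2\tau}\rho\Z^n$ stays at distance at least $e^{-3t/2}e^{2\tau}\rho\geq\rho$ from $w$ on $[0,\tau]$. Hence, for $z'$ in this lattice,
\[
F_l(z')=e^{-\tau}z'+(1-e^{-\tau})\big(v+\tfrac12\rho\,\mathbf 1_{\{z'=z\}}e_1\big).
\]
Every other signal with the same $k$ therefore misses $F_l(z)$ by at least $c\rho$ when applied at $z$. Signals with a different $k$ miss it by at least $ck^{-2}$. So $S(c2^{-k})\geq ck^{-3n}2^{2nk}$, and $\Lambda(\eps)=\eps^{-2n+o(1)}$.
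\end{example}

In this example a bump of width and height of order $\eps$ ties each signal to one initial state. A smooth system has no such bumps, and when all measurable signals are allowed one can also interpolate between any two signals. The next section shows that the exponent can nevertheless stay close to $2n$.

\section{Smooth systems with measurable inputs}

In place of bumps we use a large family of affine maps, each of which has a point where it differs from all the others. It is essential that a member of the family can be specified by a bounded number of independent choices from short lists. For integers $a,b\geq1$ put
\[
\vartheta(a,b)=a+b-\frac{a}{b+1}.
\]

\begin{lemma}\label{arith}
Let $a,b\geq1$ and $\kappa>0$. There is an integer $T$ such that the following holds for all small $\delta>0$. There are integers $N_1,\dots,N_T\leq\delta^{-\kappa}$ with $\prod_iN_i\geq\delta^{-\vartheta(a,b)+\kappa}$, and affine maps
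\[
\varphi_{i,j}:\R^a\to\R^b,\qquad|\varphi_{i,j}|\leq1/T\qquad(1\leq i\leq T,\ 1\leq j\leq N_i),
\]
whose sums $\varphi_\iota=\sum_i\varphi_{i,j_i}$, indexed by $\iota=(j_1,\dots,j_T)$, have this property: for every $\iota$ there is $y_\iota\in[-1,1]^a$ such that
\begin{equation}\label{private}
\|\varphi_{\iota'}(y_\iota)-\varphi_\iota(y_\iota)\|\geq\delta\qquad\text{for all }\iota'\neq\iota .
\end{equation}
\end{lemma}

For $a=b=1$ the construction below is a form of Pohoata's trace--zero construction \cite{Poh}. We add a digit expansion that spreads each slope over the $b$ output coordinates, and the decomposition into short lists.

\begin{proof}
Fix a power of two $d>\max\{1,b/\kappa\}$. Let $\omega_1=1,\omega_2,\dots,\omega_d$ be the square roots of the squarefree products of the first $\log_2d$ primes. They form a basis of a number field of degree $d$, and $\mathcal O=\bigoplus_p\Z\omega_p\subset\R$ is a ring of algebraic integers. For $\alpha=\sum_p\alpha_p\omega_p\in\mathcal O$, call $\max_p|\alpha_p|$ the height of $\alpha$, and put $\tr\alpha=\alpha_1$. Then $\tr(\omega_p\alpha)=\omega_p^2\alpha_p$. The $d$ conjugates of $\alpha$ are obtained by changing signs of the $\omega_p$, and their product is a nonzero integer if $\alpha\neq0$. Hence
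\begin{equation}\label{liouville}
|\alpha|\geq cK^{1-d}\qquad\text{if $\alpha\neq0$ has height at most $K$.}
\end{equation}
In this proof constants depend only on $a,b,d$.

Let $M\geq2$ be an integer. For an integer $N\geq0$, let $[N]\in\Z^b$ have as its first $b-1$ entries the lowest $b-1$ digits of $N$ in base $M$, in order of increasing significance, and as its last entry $\lfloor N/M^{b-1}\rfloor$. Define the additive map $\ell:\mathcal O^b\to\Z$ by $\ell(z)=\sum_qM^{q-1}\tr z_q$. Then $\ell(\alpha[N])=N\tr\alpha$.

We use $T=ad+b(d-1)$ lists of affine maps of $\zeta\in\R^a$:
\begin{itemize}
\item for each $1\leq q\leq a$ and $1\leq p\leq d$, the maps
\[
\zeta\mapsto2\omega_p\zeta_q\,[\xi_{qp}]-[\omega_p^2\xi_{qp}^2],\qquad\xi_{qp}\in\{0,\dots,M^b-1\};
\]
\item for each $1\leq q\leq b$ and $2\leq p\leq d$, the constant maps
\[
\zeta\mapsto\gamma_{qp}\,\omega_pe_q,\qquad\gamma_{qp}\in\{0,\dots,M^{b+1}-1\}.
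\]
\end{itemize}
Let $P_{\xi,\gamma}$ be the sum of one map from each list. Define $\hat\xi\in\mathcal O^a$ by $\hat\xi_q=\sum_p\xi_{qp}\omega_p$. Since $\ell$ vanishes on the constant maps,
\[
\ell\big(P_{\xi',\gamma'}(\hat\xi)\big)=\sum_{q,p}\omega_p^2\big(2\xi_{qp}\xi'_{qp}-(\xi'_{qp})^2\big).
\]
It follows that
\[
\ell\big(P_{\xi,\gamma}(\hat\xi)-P_{\xi',\gamma'}(\hat\xi)\big)=\sum_{q,p}\omega_p^2(\xi_{qp}-\xi'_{qp})^2 .
\]
So the vector $P_{\xi,\gamma}(\hat\xi)-P_{\xi',\gamma'}(\hat\xi)\in\mathcal O^b$ vanishes only if $\xi'=\xi$, and then only if $\gamma'=\gamma$. Its entries have height at most $CM^{b+1}$, because $\hat\xi_q$ has height less than $M^b$, $\|[\xi'_{qp}]\|<M$, and $\|[\omega_p^2(\xi'_{qp})^2]\|\leq CM^{b+1}$. By (\ref{liouville}), its norm is at least $cM^{(b+1)(1-d)}$ when $(\xi',\gamma')\neq(\xi,\gamma)$.

Replace each listed map $P$ by $y\mapsto P(C_1M^by)/(C_2M^{b+1})$, and for $\iota=(\xi,\gamma)$ put $y_\iota=\hat\xi/(C_1M^b)$. Choose $C_1$ so that $\|y_\iota\|\leq1$, and then $C_2$ so that every new map $\varphi$ has $|\varphi|\leq1/T$. The separation becomes $c_0M^{-(b+1)d}$ for a constant $c_0\leq1$. Let $M$ be the largest integer for which this is at least $\delta$. Each list then has at most $M^{b+1}\leq\delta^{-1/d}$ members, and the number of indices is
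\[
M^{abd+(b+1)b(d-1)}\geq c\,\delta^{-\vartheta(a,b)+b/d}.
\]
Since $b/d<\kappa$, the lemma follows.
\end{proof}

We come to the first main result. For $n\geq4$ let $a=\lceil(n-2)/2\rceil$, $b=\lfloor(n-2)/2\rfloor$ and
\[
E_n=\vartheta(a,b)+\vartheta(b,a)+2=2n-2-\frac a{b+1}-\frac b{a+1}>2n-4 .
\]

\begin{theorem}\label{main}
For every $n\geq4$ there is a $C^\infty$ map $g:\R^n\to\R^n$, supported in the interior of $X$ and with $\|Dg\|\leq1/2$, such that the $\delta$--ISS system
\[
\dot x=-x+g(x)+e_nu,\qquad u\in[-1,1],
\]
with all measurable inputs allowed, satisfies at every sampling time $\tau>0$
\[
\eps^{-E_n+o(1)}\leq\Lambda(\eps)\leq C\eps^{-2n}.
\]
\end{theorem}

We first describe the mechanism. One coordinate is a clock, and another is a selector driven by the input. In successive time windows the position of the selector picks one map from each list of Lemma \ref{arith}. These maps act on the remaining coordinates $(y,z)$: first a function of $y$ is added to $z$, then a function of $z$ is added to $y$, so that within each round the effects add exactly. A signal that tries to interpolate between the listed maps slows the clock down, and the lost time cannot be recovered. Since the lists are short, all this can be done by a perturbation with small derivatives.

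\begin{proof}
The upper bound is Proposition \ref{reduce}. For the lower bound, introduce on $\{x_1>0\}$ the coordinates $(\theta,Y,s)\in\R\times\R^{n-2}\times\R$ given by
\[
x=\big(e^{-\theta}/2,\ e^{-\theta}Y,\ s\big).
\]
The system will be
\begin{equation}\label{sys}
\dot\theta=1-V,\qquad\dot Y=(1-V)W,\qquad\dot s=-s+u,
\end{equation}
where $V$ and $W$ are smooth functions of $(\theta,Y,s)$, supported in $[0,1]\times[-\frac12,\frac12]^{n-1}$, and $0\leq V\leq1/2$. In the original coordinates this means
\[
g=e^{-\theta}\big(V/2,\ VY+(1-V)W,\ 0\big),
\]
extended by zero. This map is smooth and supported in the interior of $X$. It satisfies $\|Dg\|\leq1/2$ if $V$ and $W$ are small enough in $C^1$.

\medskip
\noindent\emph{Step 1: the perturbation for one precision.}
Fix an integer $r\geq10$. In Steps 1--3, constants depend only on $n$ and $r$, the integer $k$ is large in terms of $n$ and $r$, and $\tau$ is any number in $[3/r,r]$. Put
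\[
\eps=2^{-k},\quad\rho=k^{-3},\quad\nu=\eps^{1/r},\quad\delta=\eps^{1-2/r},\quad\kappa=\frac1{4r^2},\quad w=\eps^{2\kappa},
\]
and write $Y=e_1/k+\rho\,(y,z)$ with $y\in\R^a$ and $z\in\R^b$.

Apply Lemma \ref{arith} to $(a,b)$, obtaining sums $\varphi_\iota:\R^a\to\R^b$ and points $y_\iota$. Apply it also to $(b,a)$, obtaining sums $\psi_\jmath:\R^b\to\R^a$ and points $z_\jmath$. Number all the lists $1,\dots,T$, with those of the first family coming first. For the $j$--th member of the $i$--th list define the vector field
\[
\Phi_{i,j}(y,z)=(0,\varphi_{i,j}(y))\qquad\text{or}\qquad\Phi_{i,j}(y,z)=(\psi_{i,j}(z),0),
\]
according to its family. Note that $N_iw\leq\eps^\kappa$.

The following objects are chosen independently of $k$. Let $J_0<J_1<\dots<J_T$ be disjoint compact intervals in $(0,1/r)$, and let $I_i$ be a compact interval of positive length in the interior of $J_i$. Let $\chi_i:\R\to[0,1]$ be smooth, supported in $J_i$ and equal to $1$ on a neighbourhood of $I_i$. Let $\alpha_i\geq0$ be smooth, supported in $I_i$, with integral $1$. Let $\chi:\R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac13,\frac13]$. Let $\Omega(y,z,s)\in[0,1]$ be smooth, supported in $\{\|(y,z)\|<6,\ |s|<\frac12\}$ and equal to $1$ on $\{\|(y,z)\|\leq4,\ |s|\leq\frac13\}$. Finally let $h>0$ be a constant so small that $2h<\min J_0$ and that $\chi_0=1$ within distance $2h$ of $I_0$. One more smallness condition on $h$ appears in Step 2.

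Define
\begin{align*}
V_k&=\nu\,\Omega\Big[\chi_0(\theta)(s-h\theta)^2+\sum_{i=1}^T\chi_i(\theta)\Big(1-\sum_{j=1}^{N_i}\chi\big(3(s/w-j)\big)\Big)\Big],\\
W_k&=\rho\nu\,\Omega\sum_{i=1}^T\alpha_i(\theta)\sum_{j=1}^{N_i}\chi(s/w-j)\,\Phi_{i,j}(y,z).
\end{align*}
The terms of each sum have disjoint supports. Hence $0\leq V_k\leq\nu$ and, in the coordinates $(\theta,Y,s)$,
\begin{equation}\label{smooth}
\|(V_k,W_k)\|_{C^r}\leq C\nu(\rho w)^{-r}=Ck^{3r}\eps^{1/(2r)}\leq k^{-2}.
\end{equation}
In Steps 2 and 3 we assume that $(V,W)=(V_k,W_k)$ on the region $\|Y-e_1/k\|\leq6\rho$, and we prove
\begin{equation}\label{block}
S(\eps)\geq\eps^{-E_n+6n/r}.
\end{equation}

\medskip
\noindent\emph{Step 2: a family of transitions.}
A \emph{test} is a tuple $(\iota,\jmath,\theta_0,s_0,s_1)$ with
\[
\theta_0,s_0\in[-h,h]\cap\eps^{1/2-1/r}\Z,\qquad s_1\in[-h,h]\cap\eps^{1-1/r}\Z .
\]
The number of tests is at least
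\[
c\,\delta^{-(E_n-2)+2\kappa}\,\eps^{-2+3/r}\geq\eps^{-E_n+6n/r}.
\]
In the coordinates $(\theta,y,z,s)$, the \emph{source} and the \emph{target} of the test are
\[
\big(\theta_0,\ y_\iota,\ z_\jmath-\nu\varphi_\iota(y_\iota),\ s_0\big)
\qquad\text{and}\qquad
\big(\theta_0+\tau,\ y_\iota+\nu\psi_\jmath(z_\jmath),\ z_\jmath,\ s_1\big).
\]
The source lies in $X$. The speed of $(y,z)$ is at most $C\nu$, so every trajectory from a source satisfies $\|(y,z)\|\leq2$ on $[0,\tau]$.

Say that a trajectory from a source \emph{selects} $(\iota',\jmath')=(j_1,\dots,j_T)$ if $\theta(\tau)>1/r$ and, for each $i\geq1$, we have $|s-j_iw|<w/3$ whenever $\theta\in I_i$. For such a trajectory, using the increasing function $\theta$ as time,
\[
\frac{d(y,z)}{d\theta}=\nu\sum_{i=1}^T\alpha_i(\theta)\,\Phi_{i,j_i}(y,z).
\]
The coordinate $y$ is constant through the windows of the first family, and $z$ is constant through those of the second. Therefore
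\begin{equation}\label{effect}
z(\tau)=z(0)+\nu\varphi_{\iota'}(y(0)),\qquad y(\tau)=y(0)+\nu\psi_{\jmath'}(z(\tau)).
\end{equation}

We claim that the target of each test is reached from its source at time $\tau$ under some signal. Write $(\iota,\jmath)=(j_1,\dots,j_T)$. Prescribe $s(0)=s_0$, $s(\tau)=s_1$, and
\[
s(t)=h(\theta_0+t)\ \text{ if }\theta_0+t\in J_0,\qquad s(t)=j_iw\ \text{ if }\theta_0+t\in J_i,\ i\geq1 .
\]
Interpolate linearly in the gaps. All values lie in $[-h,h]$, and the lengths of the gaps are bounded below independently of $h$, $k$ and $\tau$. So $u=\dot s+s$ takes values in $[-1,1]$ if $h$ is small enough. Under this signal $V=0$ and $\theta(t)=\theta_0+t$, and the trajectory selects $(\iota,\jmath)$. By (\ref{effect}) it ends at the target.

\medskip
\noindent\emph{Step 3: no signal serves two tests.}
Say that a signal \emph{passes} a test if it steers the source, at time $\tau$, to within $\eps$ of the target in the original coordinates. By Step 2, an $\eps$--spanning set contains a signal passing each test. So (\ref{block}) follows once we show that no signal passes two tests.

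Suppose that $u$ passes $(\iota,\jmath,\theta_0,s_0,s_1)$. Since $\tau\leq r$, the final error in the coordinates $(\theta,Y,s)$ is at most $C\eps$. As $V\geq0$, the first equation of (\ref{sys}) gives
\begin{equation}\label{delay}
\int_0^\tau V\,dt\leq C\eps,\qquad|\theta(t)-\theta_0-t|\leq C\eps\quad(0\leq t\leq\tau).
\end{equation}
In particular $\theta(\tau)>1/r$. While $\theta\leq1/r$ we have $t\leq2/r$ and $|s|\leq h+t\leq1/3$, so that $\Omega=1$.

Suppose that at some time $\theta\in I_i$ with $i\geq1$, and that $s$ is at distance at least $w/3$ from all of $w,2w,\dots,N_iw$. Since $|\dot s|\leq2$, this distance remains at least $w/6$ during the next $w/12$ units of time. During that time $\chi_i(\theta)=1$, and hence $V=\nu$. This contradicts (\ref{delay}), because $\nu w/\eps\to\infty$. By continuity of $s$, the trajectory therefore selects some $(\iota',\jmath')$.

By (\ref{effect}), $z(\tau)-z_\jmath=\nu(\varphi_{\iota'}(y_\iota)-\varphi_\iota(y_\iota))$. If $\iota'\neq\iota$, then by (\ref{private}) the final error in $Y$ is at least $\rho\nu\delta=k^{-3}\eps^{1-1/r}$, which exceeds $C\eps$. So $\iota'=\iota$, and $z(\tau)=z_\jmath$ exactly. The second equation of (\ref{effect}) now gives $\jmath'=\jmath$ in the same way.

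Suppose that $u$ also passes a second test, whose data and trajectory we mark with tildes. For $t\in I_0$ both clocks lie where $\chi_0=1$. By (\ref{delay}), the functions $s-h\theta$ and $\tilde s-h\tilde\theta$ both have norm at most $C\sqrt{\eps/\nu}$ in $L^2(I_0)$. Their difference is
\[
e^{-t}(s_0-\tilde s_0)-h(\theta_0-\tilde\theta_0)+O(\eps).
\]
The functions $e^{-t}$ and $1$ are linearly independent on $I_0$, so
\[
|s_0-\tilde s_0|+|\theta_0-\tilde\theta_0|\leq C\eps^{1/2-1/(2r)}<\eps^{1/2-1/r}.
\]
Hence $\tilde s_0=s_0$ and $\tilde\theta_0=\theta_0$. It follows that $\tilde s(t)=s(t)$ for all $t$. Thus $|s_1-\tilde s_1|\leq2\eps$, which forces $\tilde s_1=s_1$. Finally, when $\theta_0+t$ is the midpoint of $I_i$, both clocks lie in $I_i$. The two trajectories therefore select the same indices, and $(\tilde\iota,\tilde\jmath)=(\iota,\jmath)$. The two tests coincide, and (\ref{block}) is proved.

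\medskip
\noindent\emph{Step 4: all precisions and all sampling times.}
Choose integers $k_{10}<k_{11}<\cdots$ such that Steps 1--3 are valid for $r$ whenever $k\geq k_r$. Let $r(k)$ be the largest $r$ with $k_r\leq k$, so that $r(k)\to\infty$. Build $(V_k,W_k)$ with $r=r(k)$, and put
\[
(V,W)=\sum_{k\geq k_*}(V_k,W_k).
\]
By (\ref{smooth}) the series converges in $C^r$ for every $r$. If $k_*$ is large, its sum is as small as required in $C^1$, and the regions $\|Y-e_1/k\|\leq6k^{-3}$ are disjoint and contained in $\|Y\|\leq1/2$.

Given $\tau>0$, we have $\tau\in[3/r(k),r(k)]$ for all large $k$. Hence (\ref{block}) gives $S(2^{-k})\geq2^{k(E_n-o(1))}$. The monotonicity of $S$ and Proposition \ref{reduce} complete the proof.
\end{proof}

The number of time windows in this construction grows as $\eps\to0$. In the next section we show that alphabets are much smaller when the signals form a fixed smooth family with finitely many parameters.

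\section{Small alphabets for digital control systems}

We call $\Sigma$ \emph{digital} if $\mathcal U$ consists of the signals with values in $U$ that are constant on each of $N$ equal subintervals of $[0,\tau]$, for a fixed $N$. The setting of \cite[Section 5]{PGT} is $N=1$, with $U$ a hyperrectangle. Put
\[
D_n=\max\{n,\ 3n/2-1\}.
\]
This exponent comes from the following estimate.

\begin{lemma}\label{sublevel}
Let $\Gamma:[-\frac14,\frac14]^{2n-1}\to\R^n$ be a $C^1$ map whose derivative is bounded by $K\geq1$ and is $K$--Lipschitz, in Euclidean norms. There is $c=c(n,K)>0$ such that
\[
\vol\{w:\|\Gamma(w)-\Gamma(0)\|\leq h\}\geq c\,h^{D_n}\qquad(0<h\leq1).
\]
\end{lemma}

\begin{proof}
For $n=1$ this follows from the bound on the derivative. Let $n\geq2$ and assume $\Gamma(0)=0$. We work in the Euclidean ball of radius $1/4$. After orthogonal changes of coordinates we can write $w=(w',w'')\in\R^n\times\R^{n-1}$ and
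\[
\Gamma(w)=\Delta w'+\Gamma_1(w),\qquad\Gamma_1(0)=0,\quad D\Gamma_1(0)=0,
\]
where $\Delta$ is diagonal with entries $K\geq\sigma_1\geq\dots\geq\sigma_n=\sigma\geq0$.

Suppose that $\sigma\leq\sqrt h$. Then $|\Gamma|_2\leq h$ on the box where the first $n-1$ coordinates are at most $ch$ and the other $n$ are at most $c\sqrt h$ in absolute value. This box has volume at least $ch^{3n/2-1}$.

Suppose that $\sigma>\sqrt h$, and put $\rho=\sigma/(8K)$. On $|w|_2\leq2\rho$ the map $\Gamma_1$ is $(\sigma/4)$--Lipschitz. For each $|w''|_2\leq\rho$, the map $w'\mapsto-\Delta^{-1}\Gamma_1(w',w'')$ is therefore a contraction from $\{|w'|_2\leq\rho\}$ into $\{|w'|_2\leq\rho/2\}$. Its fixed point $w'_*$ satisfies $\Gamma(w'_*,w'')=0$. Let $z\in\R^n$ have $|z_i|\leq ch$ for $i<n$ and $|z_n|\leq ch/\sigma$. If $c$ is small, then $|z|_2\leq\rho/2$ and
\[
|\Gamma(w'_*+z,w'')|_2\leq|\Delta z|_2+\sigma|z|_2/4\leq h .
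\]
By Fubini's theorem the volume is at least $c\,\sigma^{n-1}h^n/\sigma\geq ch^{3n/2-1}$.
\end{proof}

We need some semialgebraic geometry. The complexity of a semialgebraic set is the sum of its ambient dimension and the degrees of the polynomials in a description of it. We call a set, or a map through its graph, \emph{tame} if it is semialgebraic of complexity bounded independently of $\eps$. The coefficients of the polynomials are unrestricted. We use the following standard facts \cite{vdD}, in which bounds on the data give bounds on the result.
\begin{itemize}
\item Sets defined from tame sets by a fixed first--order formula are tame.
\item A tame family of nonempty sets has a tame choice function.
\item Semialgebraic maps do not increase dimension. A semialgebraic subset of $\R^n\times\R^n$ whose fibres have dimension at most $n-1$ has dimension at most $2n-1$. The boundary of a semialgebraic subset of $\R^n$ has dimension at most $n-1$.
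\end{itemize}
We also use the Yomdin--Gromov algebraic lemma, in the following form.

\begin{theorem}[\cite{Yom,Gro}; see \cite{BN}]\label{YG}
A semialgebraic set $Z\subseteq[0,1]^m$ of dimension at most $d$ is the union of the images of finitely many semialgebraic $C^2$ maps $(0,1)^d\to Z$ whose partial derivatives of orders one and two are bounded by $1$. The number and the complexity of these maps are bounded in terms of $d$ and the complexity of $Z$.
\end{theorem}

The volume of a tame family of sets need not be a semialgebraic function of the parameter. The following substitute is enough for us.

\begin{lemma}\label{volume}
For every tame family of sets $A_z\subseteq[0,1]^d$ there is a tame function $v(z)\geq0$ such that, for every $\kappa\in(0,1)$,
\[
v(z)\leq\vol A_z\leq C(d,\kappa)\,v(z)^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $v_d(z,w_1,\dots,w_d)$ be the indicator function of $A_z$, and define
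\[
v_{i-1}(z,w_1,\dots,w_{i-1})=\sup_{0<t\leq1}\ t\cdot\operatorname{length}\{w_i\in[0,1]:v_i\geq t\}.
\]
These functions are tame, since a tame subset of the line is a union of a bounded number of points and intervals. For $\eta\in(0,1)$,
\[
v_{i-1}\leq\int_0^1v_i\,dw_i\leq\int_0^1\min\{1,v_{i-1}/t\}\,dt\leq v_{i-1}^{1-\eta}/\eta .
\]
Fubini's theorem and Jensen's inequality give $v_0\leq\vol A_z\leq\eta^{-d}v_0^{(1-\eta)^d}$. Take $v=v_0$ and $\eta$ small.
\end{proof}

We can now state the second main result.

\begin{theorem}\label{digital}
Let $\Sigma$ be digital and contracting at $\tau$. Suppose that $U\subset\R^m$ is a compact hyperrectangle and that $f$ is $C^\infty$ on a neighbourhood of $X\times U$. Then
\[
\Lambda(\eps)\leq\eps^{-D_n-o(1)}.
\]
\end{theorem}

The alphabet will be drawn at random. Lemma \ref{sublevel} handles any tame set of transitions $(x,y)$ of dimension at most $2n-1$, whereas the set of all transitions may have dimension $2n$. We bridge the difference in a bounded number of rounds. The transitions that are still poorly served after each round lie in a thinner layer around a tame hypersurface.

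\begin{proof}
The signals are parametrized by the hyperrectangle $U^N$. After renaming $m$ and rescaling, we may assume that they are parametrized by $u\in[0,1]^m$, and that $F(x,u)=F_u(x)$ is $C^\infty$ on $X\times[0,1]^m$. Fix an integer $r\geq3$, write $D=D_n$, and let $\eps$ be small. Constants may depend on $F$ and $r$.

Divide $X\times[0,1]^m$ into at most $C\eps^{-(n+m)/r}$ closed boxes $X'\times U'$ of side at most $\eps^{1/r}$. On each box, the Taylor polynomial $P$ of $F$ of degree $r-1$ satisfies $\|F-P\|\leq C\eps$ and $\|P\|_{C^2}\leq C$. We treat one box. All constants and complexity bounds will be uniform over the boxes. Let
\[
G=\{(x,P(x,u)):x\in X',\ u\in U'\},
\]
and write $G(x)$ for the fibre over $x$, and likewise for other sets. A \emph{sampler} is a tame map $\psi$ from a unit cube to $U'$. We put
\[
p_\psi(x,y,h)=\vol\{w:\|P(x,\psi(w))-y\|\leq h\}.
\]

\medskip
\noindent\emph{Step 1: sets of inputs of dimension at most $2n-1$.}
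We claim that every nonempty tame set $Z\subseteq U'$ of dimension at most $2n-1$ has a sampler $\psi_Z$ with
\begin{equation}\label{thin}
p_{\psi_Z}(x,P(x,u),h)\geq ch^D\qquad(x\in X',\ u\in Z,\ 0<h\leq1).
\end{equation}
Take the maps of Theorem \ref{YG} with $d=2n-1$. They extend to the closed cube, with values in $U'$ and Lipschitz derivatives. Precompose them in each coordinate with $t\mapsto t(4t-3)^2$, which maps both $[0,1]$ and $[\frac14,\frac34]$ onto $[0,1]$. Every $u\in Z$ is now the value of one of the maps at a point of $[\frac14,\frac34]^{2n-1}$. Let $\psi_Z$ use one extra coordinate to choose among the maps with equal probabilities. Then (\ref{thin}) follows from Lemma \ref{sublevel}.

For a tame family $(Z_a)$ of such sets, the samplers can be chosen tame jointly in $a$. Indeed, tuples of semialgebraic maps of bounded number and complexity form a tame family, parametrized by coefficients. The conclusion of Theorem \ref{YG} is a first--order condition on these coefficients and $a$, so a tame choice function exists.

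\medskip
\noindent\emph{Step 2: thinning the remaining transitions.}
Put $h_j=\eps^{j/r}$. We construct tame sets $G=G_0\supseteq G_1\supseteq\dots\supseteq G_{r-1}$ and samplers $\psi_0,\dots,\psi_{r-1}$ such that
\begin{equation}\label{noball}
\text{no fibre $G_j(x)$ contains a ball of radius $3h_j$.}
\end{equation}
This holds for $j=0$, because $G(x)$ lies within $C\eps$ of $X$.

Given $G_j$, let $\mathcal H=\{(x,y):y\in\partial(G_j(x))\}$. This set is tame and has dimension at most $2n-1$. Let $s(x,y)\in U'$ be a tame choice of an input $u$ with $\|P(x,u)-y\|\leq h_{j+1}$, defined whenever there is one. For $a\in\mathcal B_{4h_j}(0)$, let $Z_a$ consist of one fixed point of $U'$ and all defined values $s(x,y_0+a)$ with $(x,y_0)\in\mathcal H$. These sets form a tame family, and each has dimension at most $2n-1$. Let $\psi_j$ choose $a$ uniformly in $\mathcal B_{4h_j}(0)$ and then apply $\psi_{Z_a}$.

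Let $(x,y)\in G_j$. By (\ref{noball}), $y=y_0+a_0$ with $(x,y_0)\in\mathcal H$ and $\|a_0\|\leq3h_j$. The event $\|a-a_0\|\leq h_{j+1}$ has probability $4^{-n}\eps^{n/r}$. On this event $u=s(x,y_0+a)$ is defined, because $y\in G(x)$. This input belongs to $Z_a$ and satisfies $\|P(x,u)-y\|\leq2h_{j+1}$. By (\ref{thin}),
\begin{equation}\label{coarse}
p_{\psi_j}(x,y,3h_{j+1})\geq c\,\eps^{n/r}h_{j+1}^D\qquad\text{for all }(x,y)\in G_j .
\end{equation}
If $j=r-1$ we stop. Otherwise, let $v_j(x,y)$ be the tame function given by Lemma \ref{volume} for the volumes $p_{\psi_j}(x,y,\eps)$, and set
\[
G_{j+1}=\{(x,y)\in G_j:v_j(x,y)<\eps^{D+2n/r}\}.
\]

We check (\ref{noball}) for $j+1$. Let $y\in G_{j+1}(x)$. The ball $\mathcal B_{3h_{j+1}}(y)$ is covered by at most $C(h_{j+1}/\eps)^n$ balls of radius $\eps$ centred in it. By (\ref{coarse}), one of the centres $y'$ satisfies
\[
p_{\psi_j}(x,y',\eps)\geq c\,\eps^{n/r}h_{j+1}^{D-n}\eps^n\geq c\,\eps^{D+n/r},
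\]
where we used $D\geq n$ and $h_{j+1}\geq\eps$. Lemma \ref{volume}, with $\kappa$ small in terms of $n$ and $r$, gives $v_j(x,y')\geq\eps^{D+2n/r}$ for small $\eps$. Hence $y'\notin G_{j+1}(x)$, as required. Since there are only $r$ rounds, all the objects remain tame.

\medskip
\noindent\emph{Step 3: drawing the alphabet.}
For each $(x,y)\in G$ there is $j$ with
\[
p_{\psi_j}(x,y,3\eps)\geq\eps^{D+2n/r}.
\]
On $G_j\setminus G_{j+1}$ this follows from $p_{\psi_j}(x,y,\eps)\geq v_j(x,y)$. On $G_{r-1}$ it follows from (\ref{coarse}), since $h_r=\eps$.

Take an $\eps$--net of $G$ with at most $C\eps^{-2n}$ points, and draw $\lceil\eps^{-D-3n/r}\rceil$ independent inputs from each sampler. For a given net point $(x,y)$, the probability that no drawn input $u'$ has $\|P(x,u')-y\|\leq3\eps$ is at most $\exp(-\eps^{-n/r})$. So for small $\eps$ some outcome serves all the net points. For this outcome, each $(x,u)\in X'\times U'$ has a drawn input $u'$ with $\|F(x,u)-F(x,u')\|\leq C\eps$.

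Taking the union over the boxes gives
\[
S(C\eps)\leq C\eps^{-D-(4n+m)/r}.
\]
Since $r$ is arbitrary, the theorem follows from Proposition \ref{reduce}.
\end{proof}

For $n\geq5$ we have $E_n>D_n$. The system of Theorem \ref{main} thus has exponent at most $D_n$ for every fixed number $N$ of constant pieces, and a strictly larger exponent for measurable inputs.

\section{Digital control systems with large alphabets}

We now show that the exponent of Theorem \ref{digital} is optimal, and that the hyperrectangle cannot be replaced by an arbitrary compact set. Both examples have constant inputs and are affine in the state on $X$.

\begin{lemma}\label{logarithm}
For every $\tau>0$ there are $\kappa>0$ and a $C^\infty$ system of the form (\ref{form}), affine in $x$ on $X$, whose inputs are the affine maps $\varphi:\R^n\to\R^n$ with $|\varphi|\leq1$, and for which constant inputs give
\[
F_\varphi(x)=e^{-\tau}\big(x+\kappa\varphi(x)\big)\qquad(x\in X).
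\]
\end{lemma}

\begin{proof}
The time--$\tau$ map of $\dot x=-x+Ax+v$ is affine and depends analytically on $(A,v)$. The derivative of this dependence at $(0,0)$ is $(A,v)\mapsto(\tau e^{-\tau}A,(1-e^{-\tau})v)$, which is invertible. By the inverse function theorem, for small $\kappa$ and $|\varphi|<2$ the required map is obtained from a pair $(A_\varphi,v_\varphi)$ of size $O(\kappa)$ that is analytic in $\varphi$. Let $g(x,\varphi)$ be $A_\varphi x+v_\varphi$ multiplied by a fixed smooth function of $x$ with compact support, equal to $1$ on $X$. The conditions following (\ref{form}) hold if $\kappa$ is small.
\end{proof}

\begin{theorem}\label{sharp}
Let $n\geq1$ and $\tau>0$. There are $C^\infty$, $\delta$--ISS digital systems, contracting at $\tau$, of each of the following kinds:
\begin{itemize}
\item[(i)] $U=[-1,1]^{2n-1}$, and $\Lambda(\eps)\geq c\,\eps^{-D_n}$ for $0<\eps\leq1$;
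\item[(ii)] $U$ is a countable compact subset of $\R^{n^2+n}$, and $\Lambda(\eps)\geq\eps^{-2n+\frac n{n+1}+o(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{reduce} it suffices to bound $S$ from below.

(i) For $n=1$ take $\dot x=-x+u$. For $n\geq2$ and $(v,w)\in[-1,1]^{n-1}\times X$, apply to the system of Lemma \ref{logarithm} the input
\[
\varphi_{v,w}(x)=\frac1{2n}\Big(v,\ w\cdot x-\frac{|w|_2^2}2\Big)=\frac1{2n}\Big(v,\ \frac{|x|_2^2-|x-w|_2^2}2\Big).
\]
If $\|F_{(v,x)}(x)-F_{(v',w')}(x)\|\leq\eps$, then $\|v-v'\|\leq C\eps$ and $|x-w'|_2\leq C\sqrt\eps$. One input $(v',w')$ therefore serves a set of pairs $(v,x)$ of volume at most $C\eps^{n-1+n/2}$. Hence $S(\eps)\geq c\,\eps^{-(3n/2-1)}$.

(ii) For each large $k$, apply Lemma \ref{arith} with $a=b=n$, $\delta=2^{-k}$, and a parameter $\kappa_k$ that tends to $0$ slowly enough. Let $U_k$ be the set of maps $e_1/k+k^{-3}\varphi_\iota$. Restrict the system of Lemma \ref{logarithm} to the compact set $U=\{0\}\cup\bigcup_{k\geq k_*}U_k$, with $k_*$ large.

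At the point $y_\iota$, the member of $U_k$ with index $\iota$ differs from the other members of $U_k$ by at least $k^{-3}2^{-k}$, and from the rest of $U$ by at least $ck^{-2}$. So every $ck^{-3}2^{-k}$--spanning set contains $U_k$, which has at least $2^{k(\vartheta(n,n)-\kappa_k)}$ elements. Since $\vartheta(n,n)=2n-n/(n+1)$, the claim follows from the monotonicity of $S$.
\end{proof}

\section{Discussion}

The table lists the supremum of $\limsup_{\eps\to0}\log\Lambda(\eps)/\log(1/\eps)$ over each class of contracting systems on $X$. The number of inputs is unrestricted unless stated.

\begin{center}
\begin{tabular}{ll}
\hline
Class & Worst--case exponent\\
\hline
linear & $n$\\
$C^\infty$, digital, $U$ a hyperrectangle & $\max\{n,3n/2-1\}$\\
$C^\infty$, one input, all measurable signals, $n\geq4$ & in $(2n-4,\,2n]$\\
$C^\infty$, digital, $U$ compact & in $(2n-1,\,2n]$\\
Lipschitz, arbitrary $\mathcal U$ & $2n$\\
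\hline
\end{tabular}
\end{center}

We now return to the four lines of research of the introduction.

\textbf{Symbolic models:}
The general upper bound $O(\eps^{-2n})$, and the passage from spanning sets to models, come from \cite{PGT}. The extensions in \cite{PT,BPD} treat disturbances, and in \cite{GPT} the alphabet is a given finite set of modes. Weber, Rungger and Reissig \cite{WRR} choose the grid so as to reduce the number of transitions. Delimpaltadakis and Gleizer \cite{DG} use rate--distortion theory to bound from below the size of abstractions of autonomous systems. These works do not address the least number of input signals, and we know of no earlier lower bound for it beyond the covering number of a single reachable set, which is $O(\eps^{-n})$. Our lower bounds hold however many states the model has. Theorem \ref{digital} improves on the bound $\eps^{-2n}$ in every dimension, and on uniform quantization whenever $m>D_n$.

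\textbf{Quantized control:}
Botros and Smith \cite{BS} minimize the number of motion primitives for lattice planners, where symmetry makes a primitive reusable at every state. Invariance entropy \cite{CK} counts the open--loop signals needed to keep the state in a set, as the horizon grows. We instead fix the horizon, ask for all transitions, and let the precision tend to zero. Bicchi, Marigo and Piccoli \cite{BMP} proposed to let the meaning of an input symbol depend on the state. Our results quantify the benefit of doing so in the present setting. If the actuator knows the current symbolic state, a command need only name the next one, which takes $n\log_2(1/\eps)+O(1)$ bits. If it does not, a fixed--length command for the system of Theorem \ref{main} needs more than $(2n-4)\log_2(1/\eps)$ bits for small $\eps$. For large $n$ this is almost as much as naming both states.

\textbf{Incidence geometry:}
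For $a=b=1$, condition (\ref{private}) is the minimal distance problem for points and lines. Cohen, Pohoata and Zakharov \cite{CPZ} proved that the exponent $\vartheta(1,1)=3/2$ cannot be exceeded, and Pohoata \cite{Poh} attained it. The use of a totally real field, of the positivity of the trace of a square, and of the norm bound (\ref{liouville}) is his. Earlier, Hunter, Pohoata, Verstraete and Zhang \cite{HPVZ} built such configurations from tangents to parabolas over the integers, and showed for lines that the loss in the exponent tends to zero in high dimension. What Theorem \ref{main} needs in addition is a family of graphs of half the ambient dimension with bounded loss, and a decomposition of the family that a smooth flow can realize.

\textbf{Tame geometry:}
Replacing a smooth map by Taylor polynomials and parametrizing the resulting semialgebraic sets is Yomdin's method \cite{Yom,Gro}. The last step of Theorem \ref{digital} is the usual random rounding of a fractional cover, and the factor $\eps^{-n/2}$ in Theorem \ref{sharp}(i) is the familiar cost of approximating a paraboloid by tangent planes. The thinning argument of Step 2 is what makes the two exponents agree.

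Some questions remain open. We have not determined the exact exponent for smooth systems with all measurable inputs, and Theorem \ref{main} does not cover $n\leq3$. Its vector field is smooth but not analytic, and we do not know whether an analytic system with measurable inputs in a hyperrectangle can have exponent $2n-O(1)$. Finally, the constants in Theorem \ref{digital} come from quantifier elimination, and it would be useful to have a practical construction with the same exponent.

\end{document}
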